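\documentclass[letterpaper,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algpseudocode}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\clip}{\mathsf{Clip}}
\newcommand{\bp}{\bar\pi}
\allowdisplaybreaks

\title{The Optimal Rate of Distributed Nonconvex Learning\\ with Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how close to stationarity a network of agents can bring a nonconvex
empirical risk when its messages must be differentially private. We determine
the answer up to logarithmic factors. First, we give an algorithm whose error
vanishes as the datasets grow, assuming only a moment bound on the dispersion of
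the gradients. Second, we prove a matching lower bound for two or more agents,
which allows unlimited interaction and unlimited local computation. Let
$\mu=\sqrt n/(\sqrt N m\epsilon)$ for $N$ agents with $m$ records each, model
dimension $n$ and privacy budget $\epsilon$. For smooth Lipschitz losses the
optimal gradient norm is $\tilde\Theta(\mu^{2/3})$, where the previous lower
bound was of order $\mu$. Under bounded variance it is $\tilde\Theta(\mu^{1/2})$
if every loss is smooth, and $\tilde\Theta(\mu^{1/3})$ if only their average is.
\end{abstract}

\section{Introduction}
In distributed learning, agents that own separate datasets train one model by
sending messages to their neighbors. These messages consume bandwidth, and they
can disclose the records from which they were computed \cite{zhu}. Differential
privacy (DP) limits the disclosure. It is usually enforced by clipping gradients
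and adding noise, and both operations cost accuracy. For $N$ agents with $m$
records each, a model in $\R^n$ and a privacy budget $\epsilon$, the natural
scale of this cost is
\begin{equation}\label{eq:mu}
\mu=\frac{\sqrt n}{\sqrt N\,m\,\epsilon}.
\end{equation}

Ren et al.\ \cite{ren} address bandwidth and privacy together with LT-ADMM-DP.
Their main theorem bounds a stationarity measure by an expression containing
$O(\sigma_f^2+\zeta\sigma_g)$, where $\sigma_f$ measures heterogeneity,
$\sigma_g$ measures gradient noise and $\zeta$ is the clipping threshold. This
term remains however large the datasets are. Other decentralized methods avoid
it under further conditions. Without bounded gradients, PORTER \cite{porter}
requires the local gradients to be close to the global one in relative error.
PRDO \cite{prdo} requires that clipping never be active. With a server and
unbounded gradients, PriSMA \cite{prisma} reports a learning error
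$\tilde O(\mu^{2/5})$.

For smooth Lipschitz losses, the exponent $2/3$ was obtained with a trusted
curator in \cite{arora,tran,diff2}. Lowy, Ghafelebashi and Razaviyayn \cite{lgr}
obtained the gradient norm $\tilde O(\mu^{2/3})$ without one. They proved a
lower bound of order $\mu$ and left the tight rate as an open problem. A barrier
at $2/3$ for methods that privatize gradient queries is discussed in
\cite{arora}. Such barriers need not apply to other methods: with a curator, the
rate can be improved in low dimension \cite{luw}.

To our knowledge, no lower bound for general private protocols has shown that
nonconvexity makes stationary points harder to find than means are to estimate.
This paper makes the following contributions.
\begin{itemize}
\item We design a distributed algorithm that reaches gradient norm $O(\alpha)$,
for arbitrarily small $\alpha$, with $O(L\Delta/\alpha^2)$ network averages. Here
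$L$ is the smoothness constant and $\Delta$ is the initial gap. There is no
residual term due to heterogeneity or clipping (Theorem~\ref{thm:conv}).
\item We bound the dataset size at which the algorithm is private
(Theorem~\ref{thm:priv}). For smooth losses with bounded variance, this gives
the rate $\tilde O(\mu^{1/2})$.
\item We prove that this dataset size is necessary, up to logarithmic factors,
for every protocol with $N\ge2$ agents (Theorem~\ref{thm:lower}). This is our
main result. It makes no oracle assumption and covers every moment order
$p\in(1,\infty]$. The case $p=\infty$ raises the lower bound of \cite{lgr} from
$\mu$ to $\tilde\Omega(\mu^{2/3})$, which closes the gap left there whenever $n$
is at least polylogarithmic and $\delta$ is polynomially small.
\end{itemize}

Section~II sets up the problem and Section~III describes the algorithm.
Sections~IV and~V analyze its convergence and privacy. Section~VI states the
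lower bound and the optimal rates, and Section~VII concludes. The longer proofs
are in the Appendix.

\section{Problem Formulation and Preliminaries}

\subsection{Notation}
The symbol $\|\cdot\|$ stands for the Euclidean or operator norm. We write
$[k]=\{1,\dots,k\}$, $t_+=\max\{t,0\}$, $t_-=(-t)_+$ and
$\clip_\zeta(v)=v/\max\{1,\|v\|/\zeta\}$, and we set $0/\|0\|=0$. A function is
$L$-smooth if its gradient is $L$-Lipschitz. Mutual information is denoted by
$I(\cdot\,;\cdot)$, and $\log$ is the natural logarithm. A tilde on $O$,
$\Omega$ or $\Theta$ hides logarithmic factors. In the proofs, the constants in
$O(\cdot)$ are absolute.

\subsection{Problem formulation}
Agent $i\in[N]$ of a network $\mathcal G$ holds a dataset $\mathcal D_i$ of $m$
records. Record $h$ is a differentiable loss $f_{i,h}:\R^n\to\R$. The agents
seek a common point $\hat x$ with small $\|\nabla F(\hat x)\|$, where
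\[
F=\frac1N\sum_{i=1}^N f_i,\qquad f_i=\frac1m\sum_{h=1}^m f_{i,h}.
\]

\begin{assumption}\label{as:smooth}
$F$ is $L$-smooth and $F(0)-\inf F\le\Delta$. Each $f_{i,h}$ is $\bar L$-smooth,
where $\bar L\in[L,\infty]$. The value $\bar L=\infty$ imposes no condition.
\end{assumption}

\begin{assumption}\label{as:graph}
$\mathcal G$ is undirected and has finite diameter $D_{\mathcal G}$.
\end{assumption}

\begin{assumption}\label{as:moment}
For some $p\in(1,\infty]$, some $\sigma>0$ and all $x$,
\[
\Big(\frac1{Nm}\sum_{i,h}\|\nabla f_{i,h}(x)-\nabla F(x)\|^p\Big)^{1/p}\le\sigma .
\]
For $p=\infty$ the left side is the maximum over $i,h$.
\end{assumption}

For example, suppose that $\|\nabla f_i-\nabla F\|\le\sigma_f$ and that the
gradient of a random local record has variance at most $\sigma_g^2$. Then
Assumption~\ref{as:moment} holds with $p=2$ and
$\sigma^2=\sigma_f^2+\sigma_g^2$. With $\bar L=\infty$, this is the setting of
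\cite{ren} when its noise condition is read as a variance bound. The formula
displayed there bounds only a first moment, a case treated in
Remark~\ref{rem:scope}.

Let $q=p/(p-1)$, with $q=1$ for $p=\infty$. For a target accuracy
$0<\alpha\le\alpha_0:=\min\{\sigma,\sqrt{L\Delta}\}$, define
\begin{equation}\label{eq:S}
\pi=\Big(\frac\alpha\sigma\Big)^q,\qquad L_*=\min\{L,\pi\bar L\},\qquad
\kappa=\frac{L_*\Delta}{\alpha^2},\qquad S(\alpha)=\frac{n(1+\kappa)}{\pi^2}.
\end{equation}
We will show that, up to logarithmic factors, accuracy $\alpha$ is attainable
exactly when $Nm^2\epsilon^2\ge S(\alpha)$.

\subsection{Differential privacy}
A \emph{protocol} runs for finitely many steps. In each step an agent, selected
by the earlier messages, appends a random message to the transcript $T$. The law
of the message depends only on the earlier messages and on that agent's dataset.
We assume that it has a density with respect to a data-independent
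$\sigma$-finite measure, as bit strings and Gaussian vectors do, and that all
maps are measurable. The output $\hat x$ is a function of $T$. The density of
$T$ therefore factorizes as
\begin{equation}\label{eq:rect}
P(t\mid\mathcal D_1,\dots,\mathcal D_N)=\prod_{i=1}^NP_i(t\mid\mathcal D_i).
\end{equation}
Each agent knows its own losses completely and may compute anything from them.
In particular, any amount of local training is allowed.

\begin{definition}\label{def:dp}
Two laws $P,P'$ are $(\epsilon,\delta)$-close if
$P(E)\le e^\epsilon P'(E)+\delta$ and $P'(E)\le e^\epsilon P(E)+\delta$ for all
events $E$. A protocol is $(\epsilon,\delta)$-DP if replacing any one record
changes the law of $T$ to an $(\epsilon,\delta)$-close law.
\end{definition}

This protects each record against an observer of all messages. It is implied by
the inter-silo record-level privacy of \cite{lgr}. Closeness is preserved under
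mixtures, a fact we use repeatedly. We also need the standard accounting for
Gaussian noise.

\begin{lemma}[{\cite[Propositions 1, 3 and 7]{mironov}}]\label{lem:rdp}
Suppose that adaptively chosen vectors are released with added noise
$\mathcal N(0,s_k^2\mathbf I)$. Suppose that, given the earlier releases,
replacing a record moves the $k$th vector by at most $b_k$, where $b_k,s_k$ are
fixed. With $\rho\ge\sum_kb_k^2/(2s_k^2)$, the whole sequence is
$(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP for every $\delta\in(0,1)$.
\end{lemma}

\section{Algorithm Design}
The agents share a model $x_k$ and an estimate $v_k$ of $\nabla F(x_k)$. Step $k$
is a \emph{refresh} if $k\le0$ or if $k$ is a multiple of $\tau$. At step $k$,
agent $i$ draws a fresh $e_{i,k}\sim\mathcal N(0,N\alpha^2\mathbf I/n)$ and forms
\begin{equation}\label{eq:msg}
g_{i,k}=\begin{cases}
\dfrac1m\displaystyle\sum_h\clip_\zeta\big(\nabla f_{i,h}(x_k)-v_{k-1}\big)+e_{i,k}
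&\text{at a refresh},\\[3mm]
\dfrac1m\displaystyle\sum_h\clip_{\zeta/\tau}\big(\nabla f_{i,h}(x_k)-\nabla f_{i,h}(x_{k-1})\big)
+\dfrac{e_{i,k}}{\sqrt\tau}&\text{otherwise}.
\end{cases}
\end{equation}
The first line clips around the running estimate, so its bias is governed by the
dispersion of the gradients and not by their size. This is centered clipping
\cite{karimireddy}; see \cite{islamov} for a related private method. The second
line and the normalized step below come from SPIDER \cite{spider} and its private
versions \cite{arora,diff2,lgr}. We combine these known devices with the
parameters
\begin{equation}\label{eq:par}
\gamma=\frac\alpha L,\quad \zeta=\frac{24\alpha}\pi,\quad
\tau=\Big\lfloor\frac L{L_*}\Big\rfloor,\quad
K=\Big\lceil\frac{L\Delta}{\alpha^2}\Big\rceil,\quad
k_0=\Big\lceil\frac{4\sqrt{2L\Delta}}\zeta\Big\rceil .
\end{equation}
Since $\alpha^2\le L\Delta$ and $\pi L\le L_*\le L$, they satisfy
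\begin{equation}\label{eq:count}
K/\tau\le4\kappa,\qquad k_0\le1+\kappa,\qquad K+k_0\le4L\Delta/\alpha^2 .
\end{equation}

\begin{algorithm}[ht]
\caption{Private distributed descent with centered clipping}\label{alg}
\begin{algorithmic}[1]
\State Set $v_{-k_0-1}=0$, and $x_k=0$ for all $k\le0$.
\For{$k=-k_0,\dots,K-1$, at every agent $i$}
\State Compute $g_{i,k}$ by \eqref{eq:msg}.
\State Obtain $\frac1N\sum_jg_{j,k}$ by passing partial sums up and down a breadth-first spanning tree.
\State Set $v_k=v_{k-1}+\frac1N\sum_jg_{j,k}$.
\State If $k\ge0$, set $x_{k+1}=x_k-\gamma v_k/\|v_k\|$.
\EndFor
\State Output $\hat x=x_k$ for a public uniformly random $k\in\{0,\dots,K-1\}$.
\end{algorithmic}
\end{algorithm}

Each average takes at most $2D_{\mathcal G}$ rounds of neighbor-to-neighbor
communication. The root of the tree need not be trusted, because we treat every
$g_{i,k}$ as public.

\section{Convergence Analysis}
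The following guarantee is proved in Appendix~\ref{app:conv}.

\begin{theorem}\label{thm:conv}
Let Assumptions~\ref{as:smooth}--\ref{as:moment} hold and let
$0<\alpha\le\alpha_0$. Algorithm~\ref{alg} uses at most
$8D_{\mathcal G}L\Delta/\alpha^2$ communication rounds, and
\[
\E\|\nabla F(\hat x)\|=\frac1K\sum_{k=0}^{K-1}\E\|\nabla F(x_k)\|\le8\alpha .
\]
\end{theorem}

\begin{remark}
In contrast with \cite[Theorem 1]{ren}, heterogeneity and gradient dispersion do
not limit the accuracy. They affect only the amount of data needed for privacy.
The stepsize condition in \cite{ren} makes the round bound there inversely
proportional to the algebraic connectivity. On a ring this factor is of order
$N^2$, while $D_{\mathcal G}\le N$. On the other hand, Algorithm~\ref{alg} reads
the entire local dataset at each step, so we claim no saving in computation.
\end{remark}

\section{Privacy Analysis}

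\begin{theorem}\label{thm:priv}
For arbitrary datasets and every $\delta\in(0,1)$, Algorithm~\ref{alg} is
$(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP with
$\rho=10368\,S(\alpha)/(Nm^2)$. In particular, for $\epsilon\le1$ and
$\delta\le1/e$, it is $(\epsilon,\delta)$-DP whenever
\begin{equation}\label{eq:suff}
Nm^2\epsilon^2\ge10^5\,S(\alpha)\log(1/\delta).
\end{equation}
\end{theorem}

\begin{proof}
\emph{Step (i): one message.} The earlier messages determine $x_k$, $x_{k-1}$ and
$v_{k-1}$. Given these, replacing a record of agent $i$ affects only $g_{i,k}$.
It moves the mean of $g_{i,k}$ by at most $2\zeta/m$ at a refresh, and by at most
$2\zeta/(\tau m)$ otherwise. In Lemma~\ref{lem:rdp} a refresh therefore
contributes
\[
\rho_1=\frac{(2\zeta/m)^2\,n}{2N\alpha^2}=\frac{1152\,n}{Nm^2\pi^2},
\]
and any other step contributes $\rho_1/\tau$.

\emph{Step (ii): composition.} There are at most $k_0+1+K/\tau$ refreshes and at
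most $K$ other steps. By \eqref{eq:count}, the total is at most
$\rho_1(2+9\kappa)\le\rho$. Under \eqref{eq:suff} we have
$\rho\le\epsilon^2/(9\log(1/\delta))$, which gives
$\rho+2\sqrt{\rho\log(1/\delta)}\le\epsilon$.
\end{proof}

\section{Optimality Analysis}
Our main result is a converse to \eqref{eq:suff}. It holds even on the complete
graph.

\begin{theorem}\label{thm:lower}
There is an absolute constant $C$ with the following property. Let $N\ge2$,
$m\ge1$, $\Lambda=\log(Nm)$, $n\ge C\Lambda^2$, $0<\epsilon\le1$ and
$0<\delta\le(Nm)^{-C}$. Suppose that $0<\alpha\le\alpha_0$ and
\begin{equation}\label{eq:nec}
Nm^2\epsilon^2\le\frac{S(\alpha)}{C\Lambda^5}.
\end{equation}
Then for every $(\epsilon,\delta)$-DP protocol there are datasets satisfying
Assumptions~\ref{as:smooth} and~\ref{as:moment} on which
\[
\Pr\Big[\|\nabla F(\hat x)\|\ge\frac\alpha{C\Lambda^3}\Big]\ge\frac12 .
\]
If $p=\infty$, every loss in these datasets is $\sigma$-Lipschitz. If
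$m\pi\ge C\log N$, one may also require that every $f_i$ be $L$-smooth and
satisfy $\|\nabla f_i-\nabla F\|\le\alpha$.
\end{theorem}

The proof occupies Appendices~\ref{app:con}--\ref{app:lower}. It splits a hidden
path with about $\kappa$ links between two groups of agents, in such a way that
every approximate stationary point reveals the end of the path. Following one
link forces the agents to publish $\tilde\Omega(n)$ bits of information about a
hidden vector. Privacy permits only $\tilde O(Nm^2\pi^2\epsilon^2)$ such bits in
total.

\begin{corollary}\label{cor}
Let $N,m,n,\epsilon,\delta$ be as in Theorem~\ref{thm:lower}. Let $\alpha_*$ solve
$S(\alpha_*)=Nm^2\epsilon^2$, and suppose that
$\alpha_*\sqrt{10^5\log(1/\delta)}\le\alpha_0$. Under
Assumptions~\ref{as:smooth}--\ref{as:moment}, the best worst-case value of
$\E\|\nabla F(\hat x)\|$ over all $(\epsilon,\delta)$-DP protocols is
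$\Omega(\alpha_*/\Lambda^{11/2})$ and $O(\alpha_*\sqrt{\log(1/\delta)})$.
Moreover,
\begin{equation}\label{eq:rate}
\alpha_*=\Theta\Big(\sigma\mu^{1/q}+\min\Big\{
\big(\sigma^q\sqrt{L\Delta}\,\mu\big)^{\frac1{q+1}},\
\big(\sigma^q\bar L\Delta\,\mu^2\big)^{\frac1{q+2}}\Big\}\Big).
\end{equation}
\end{corollary}

\begin{proof}
By \eqref{eq:S},
\[
\frac{S(\alpha)}n=\frac{\sigma^{2q}}{\alpha^{2q}}+\min\Big\{
\frac{\sigma^{2q}L\Delta}{\alpha^{2q+2}},\
\frac{\sigma^q\bar L\Delta}{\alpha^{q+2}}\Big\}.
\]
All exponents of $\alpha$ are at least $2$, so $S(t\alpha)\le S(\alpha)/t^2$ for
$t\ge1$. Equating each of the three terms to $\mu^{-2}$ gives \eqref{eq:rate}. For
the upper bound, apply Theorems~\ref{thm:conv} and~\ref{thm:priv} with
$\alpha=\alpha_*\sqrt{10^5\log(1/\delta)}$. For the lower bound, apply
Theorem~\ref{thm:lower} with $\alpha=\alpha_*/\sqrt{C\Lambda^5}$.
\end{proof}

\begin{table}[ht]
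\centering
\caption{Optimal gradient norm as $\mu\to0$, for fixed $L,\bar L,\Delta,\sigma$ and up to logarithmic factors.}
\begin{tabular}{llll}
\hline
Individual losses & Moment & Optimal rate & Related earlier bounds\\
\hline
smooth & $p=\infty$ & $\mu^{2/3}$ & upper $\mu^{2/3}$, lower $\mu$ \cite{lgr}\\
smooth & $2<p<\infty$ & $\mu^{(2p-2)/(3p-2)}$ & \\
smooth & $p=2$ & $\mu^{1/2}$ & learning error $\mu^{2/5}$ \cite{prisma}\\
$\bar L=\infty$ & $p=\infty$ & $\mu^{1/2}$ & \\
$\bar L=\infty$ & $p=2$ & $\mu^{1/3}$ & nonvanishing upper bound \cite{ren}\\
\hline
\end{tabular}
\end{table}

\begin{remark}\label{rem:scope}
The term $\sigma\mu^{1/q}$ in \eqref{eq:rate} is familiar from private
heavy-tailed mean estimation \cite{barber}. The new part of the lower bound is
the minimum. Also, $C$ does not depend on $p$. Taking $\alpha=\alpha_0/2$ and $p$
close to $1$ makes \eqref{eq:nec} true for any given $m$. Hence, in the range of
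Theorem~\ref{thm:lower}, a first-moment bound alone cannot guarantee an error of
smaller order than $\alpha_0/\Lambda^3$.
\end{remark}

\section{Concluding Remarks}
We have determined the privacy cost of distributed nonconvex learning up to
logarithmic factors. A simple clipped method attains it, and neither local
training nor extra communication can improve it beyond such factors. The lower
bound requires $n\ge C\log^2(Nm)$ and a polynomially small $\delta$. It also
relies on the factorization \eqref{eq:rect} with $N\ge2$, so it does not apply to
a trusted curator or to secure aggregation. The optimal rate in those models, and
the exact logarithmic factors in ours, are not settled here.

\appendices

\section{Proof of Theorem~\ref{thm:conv}}\label{app:conv}
The round count follows from \eqref{eq:count}. Let $k_1<k_2<\cdots$ be the
refreshes, so that $k_1=-k_0$, and put
\[
w_r=\big(\|v_{k_r-1}-\nabla F(x_{k_r})\|-\zeta/2\big)_+ .
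\]
At step $k_r$, write $X_{i,h}=\nabla f_{i,h}(x_{k_r})-\nabla F(x_{k_r})$. Since
$\|\clip_\zeta(y)-y\|=(\|y\|-\zeta)_+$, clipping changes the term $(i,h)$ by at
most $w_r+(\|X_{i,h}\|-\zeta/2)_+$. For $p<\infty$, the average of the last
summand is at most $\sigma^p/(\zeta/2)^{p-1}\le\alpha$. For $p=\infty$ it is zero.

Steps other than refreshes occur only if $\tau\ge2$. Then $L_*=\pi\bar L$, so
$\bar L\gamma=\alpha L_*/(\pi L)\le\zeta/\tau$. Clipping is therefore inactive in
those steps, and the gradient differences telescope. For $k_r\le k<k_{r+1}$ we get
\begin{equation}\label{eq:err}
\|v_k-\nabla F(x_k)\|\le w_r+\alpha+\|\bar e_k\|,
\end{equation}
where $\bar e_k$ is the noise added to $v$ in steps $k_r,\dots,k$. It is a centered
isotropic Gaussian with $\E\|\bar e_k\|^2\le2\alpha^2$.

One step changes $\nabla F$ by at most $L\gamma=\alpha$. Thus
$w_{r+1}\le(w_r+Y_r-\zeta/2)_+$, where the variables
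$Y_r=2\alpha+\|\bar e_{k_{r+1}-1}\|$ are independent. Define $u_1=0$ and
$u_{r+1}=(u_r+Y_r-\zeta/4)_+$. Induction gives
\[
w_r\le u_r+\big(w_1-(r-1)\zeta/4\big)_+ .
\]
We have $w_1\le\|\nabla F(0)\|\le\sqrt{2L\Delta}$. By the choice of $k_0$, the last
term vanishes once $k_r\ge0$.

The inequality $t\le2+t^2/8$ gives $\E e^{\|\bar e_k\|/\alpha}\le e^2\sqrt2$. As
$\zeta/4\ge6\alpha$, it follows that $\E e^{(Y_r-\zeta/4)/\alpha}\le1/2$. Hence
$\E e^{u_{r+1}/\alpha}\le1+\frac12\E e^{u_r/\alpha}$. So $\E e^{u_r/\alpha}\le2$ and
$\E u_r\le\alpha\log2$ for all $r$. By \eqref{eq:err},
$\E\|v_k-\nabla F(x_k)\|\le3.2\alpha$ for all $k\ge0$.

Finally, $\langle y,v/\|v\|\rangle\ge\|y\|-2\|v-y\|$ for all $y,v$. Smoothness then
yields
\[
F(x_{k+1})\le F(x_k)-\gamma\|\nabla F(x_k)\|+2\gamma\|v_k-\nabla F(x_k)\|+L\gamma^2/2 .
\]
Summing over $k$ and taking expectations gives
$\E\|\nabla F(\hat x)\|\le\Delta/(\gamma K)+6.4\alpha+\alpha/2\le8\alpha$. \qed

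\section{Preliminary construction}\label{app:con}
As in the chain of Carmon et al.\ \cite{carmon}, monotone gates will ensure that
the first unfinished stage has a large derivative. That chain stores all of its
stages at once. We need each stage to use nearly the whole dimension, so our
function forgets finished stages through a tree of checkpoints, in the spirit of
\cite{bennett}. Dividing a hidden path between two parties by means of look-up
tables is an idea from communication complexity; see \cite{bdn} for its use in
local search.

\emph{Registers.} Take a complete binary tree of height $H\ge1$. Number its
$J=2^{H+1}-1$ nodes in post-order: left subtree, right subtree, then the node
itself. The root is $J$. A node $j$ has height $h(j)$, with leaves at height $0$.
Its left and right children are $j'$ and $j''$. Its \emph{register} $r(j)$ is the
pair formed by its height and its side (left or right, with the root counted as
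left). There are $2H+1$ registers. Put $\ell_j=\ell_{r(j)}=2^{h(j)}$.

Let $d=\lfloor n/(4H+2)\rfloor$. Split $x\in\R^n$ into blocks
$\ell_ru_r,\ \ell_ry_r\in\R^d$, two for each register, and ignore any remaining
coordinates. Thus $u_r,y_r$ are rescaled coordinates. Gradients of functions on
$\R^n$ are always taken with respect to $x$.

\emph{Labels and keys.} Let $W=J^2$ and assume $JW\le2^d$. By the volume bound for
packings, there are points $c_{j,w}\in\R^d$, $j\in[J]$, $w\in[W]$, of norm at most
$20$ and with pairwise distances greater than $10$. Fix such points. For an integer
$M\ge2$, our functions depend on \emph{keys} in $\R^d$:
\[
\text{$A$-keys }a_{j,w},\qquad\text{$B$-keys }b_{j,w,w',l},\qquad
j\in[J],\ \ w,w'\in[W],\ \ l\in[M].
\]
A family of $A$-keys is \emph{admissible} if all have norm at most $2$. A family of
$B$-keys is admissible if their pairwise distances are at least $1$.

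\emph{Cutoffs.} Let $Q(z)=\sqrt{1+\|z\|^2}$, which is $1$-Lipschitz and $1$-smooth.
Fix a smooth nonincreasing $\psi$ equal to $1$ on $(-\infty,0]$ and to $0$ on
$[1,\infty)$, and put $\psi_k(t)=\psi(t-k)$. Fix a smooth nonincreasing
$\chi:\R\to[0,10]$ that is constant on $(-\infty,1/2]$, vanishes on $[3,\infty)$ and
has $\chi'\le-2$ on $[1,2]$.

\emph{The function $\Phi_B$.} With $(u,y)=(u_{r(j)},y_{r(j)})$, define
\begin{equation}\label{eq:feat}
\begin{aligned}
\Psi_{j,w,w'}(y)&=\sum_l\psi_2\big(8\|y-b_{j,w,w',l}\|\big),\\
\phi_j&=\sum_{w,w'}\psi_1(\|u-c_{j,w}\|)\,\Psi_{j,w,w'}(y),\\
\chi_j&=\sum_{w,w'}\chi(\|u-c_{j,w}\|)\,\Psi_{j,w,w'}(y),\\
z_{j+1}&=\sum_{w,w'}\psi_3(\|u-c_{j,w}\|)\,\Psi_{j,w,w'}(y)\,c_{j+1,w'}\quad(j<J),
\qquad z_1=c_{1,1}.
\end{aligned}
\end{equation}
Informally, $\phi_j$ indicates that stage $j$ is finished, and $z_{j+1}$ is the next
target. Put
\[
G_j=\ell_j\big(20+Q(u_{r(j)})-Q(u_{r(j)}-z_j)\big),\qquad B_j=50(h(j)+1)\ell_j,
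\]
and define recursively
\begin{equation}\label{eq:rec}
V_j=\begin{cases}G_j&\text{if $j$ is a leaf},\\
U_{j'}+\phi_{j'}\big(U_{j''}+\phi_{j''}G_j\big)&\text{otherwise},\end{cases}
\qquad U_j=(1-\phi_j)V_j+\phi_jB_j+\ell_j\chi_j .
\end{equation}
When $\phi_j=1$, the value $U_j$ no longer depends on the descendants of $j$, and
their registers can be reused. Set
\[
\Phi_B=\sum_r\ell_rQ(u_r)-U_J .
\]

\emph{The function $\Phi_A$.} This function pulls $y_r$ toward the $A$-key selected
by $u_r$:
\[
\Phi_A=\Gamma\sum_r\ell_rQ\big(y_r-A_r(u_r)\big),\qquad
A_r(u)=\sum_{j:\,r(j)=r}\ \sum_w\psi_4(\|u-c_{j,w}\|)\,a_{j,w}.
\]
Here $\Gamma=100\,C_1H^2$, with $C_1$ from the next lemma.

\begin{lemma}\label{lem:bounds}
There are an absolute constant $C_1\ge1$ and a number $P_H=O(H^3)$ such that, for
admissible keys, $0\le V_j\le B_j$ and $\|\nabla\Phi_B\|\le C_1H^2$. Moreover, each
$\Phi\in\{\Phi_A,\Phi_B\}$ satisfies
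\[
\|\nabla\Phi\|\le P_H,\qquad\|\nabla^2\Phi\|\le P_H,\qquad\Phi(0)-\inf\Phi\le P_H2^H .
\]
\end{lemma}

\begin{proof}
In each sum in \eqref{eq:feat}, the summands have disjoint supports. Hence
$\phi_j\in[0,1]$, $\chi_j\in[0,10]$ and $\|z_{j+1}\|\le20$. The first and second
derivatives of these three quantities are $O(\ell_j^{-1})$ and $O(\ell_j^{-2})$.
Since $\ell_{j-1}\ge\ell_j/2$, we get $0\le G_j\le40\ell_j$, $\|\nabla G_j\|=O(1)$ and
$\|\nabla^2G_j\|=O(\ell_j^{-1})$. In particular $0\le V_j\le B_j$ at the leaves. At
height $h\ge1$, induction gives
\[
0\le V_j\le2(50h+10)2^{h-1}+40\cdot2^h=B_j .
\]

For such a node, expanding \eqref{eq:rec} gives
\[
V_j=(1-\phi_{j'})V_{j'}+\phi_{j'}(1-\phi_{j''})V_{j''}+X_j,
\]
where
$X_j=\phi_{j'}B_{j'}+\ell_{j'}\chi_{j'}+\phi_{j'}(\phi_{j''}B_{j''}+\ell_{j''}\chi_{j''}+\phi_{j''}G_j)$.
We have $\|\nabla X_j\|=O(h)$ and $\|\nabla^2X_j\|=O(h2^{-h})$. The weights of
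$V_{j'}$ and $V_{j''}$ are nonnegative and sum to at most $1$. Let $p^{(1)}_h$ and
$p^{(2)}_h$ be the suprema of $\|\nabla V_j\|$ and $\|\nabla^2V_j\|$ over $x$ and over
the nodes of height $h$. The product rule gives
\[
p^{(1)}_h\le p^{(1)}_{h-1}+O(h),\qquad
p^{(2)}_h\le p^{(2)}_{h-1}+O\big(2^{-h}(p^{(1)}_{h-1}+h)\big).
\]
So $p^{(1)}_h=O((h+1)^2)$ and $p^{(2)}_h=O(1)$. Consequently
$\|\nabla\Phi_B\|=O(H^2)$, $\|\nabla^2\Phi_B\|=O(1)$ and
$\Phi_B(0)-\inf\Phi_B\le\sup U_J=O(H2^H)$.

The summands of $A_r$ also have disjoint supports, so $A_r$ and its first two
derivatives in $u$ are $O(1)$. The terms of $\Phi_A$ involve disjoint blocks.
Therefore $\|\nabla\Phi_A\|=O(\Gamma\sqrt H)$ and $\|\nabla^2\Phi_A\|=O(\Gamma)$.
Finally, $\Phi_A\ge0$ and $\Phi_A(0)=O(\Gamma2^H)$.
\end{proof}

Given labels $w_1=1$, $w_2,\dots,w_{J+1}\in[W]$ and positions $l_1,\dots,l_J\in[M]$,
\emph{link $j$} is the identity
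\begin{equation}\label{eq:link}
b_{j,w_j,w_{j+1},l_j}=a_{j,w_j}.
\end{equation}
Call the keys \emph{regular} if all $J$ links hold, all keys have norm at most
$3/2$, and any two keys not identified by a link are at distance at least $1.2$.

\begin{lemma}\label{lem:stat}
There are absolute constants $c_0,c_1\in(0,1/20]$ such that the following holds with
$s=c_1/H^2$. Fix regular keys. Let $\bar\Phi_A$ and $\bar\Phi_B$ be averages of
finitely many functions $\Phi_A$ and $\Phi_B$, each built by moving every key by at
most $2s$. Let $\lambda_A,\lambda_B\in[1/4,1]$. Then
\[
\|\nabla(\lambda_A\bar\Phi_A+\lambda_B\bar\Phi_B)(x)\|\le c_0
\quad\Longrightarrow\quad\|u_{r(J)}-c_{J,w_J}\|\le1 .
\]
\end{lemma}

\begin{proof}
\emph{Step (i): eliminating $y$.} The moved keys are admissible. Put
$\check y_r=y_r-A_r(u_r)$, computed from the unmoved keys. Moving the keys changes
$A_r$ and its Jacobian $DA_r$ by $O(s)$. So the $y_r$-block and the $u_r$-block of
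$\nabla\bar\Phi_A$ are, respectively,
\begin{equation}\label{eq:blocks}
\Gamma\nabla Q(\check y_r)+O(\Gamma s)\qquad\text{and}\qquad
-\Gamma\,DA_r(u_r)^\top\nabla Q(\check y_r)+O(\Gamma s),
\end{equation}
where $\Gamma s=O(c_1)$. For small $c_0,c_1$, the $y_r$-block of the hypothesis gives
\[
\tfrac14\Gamma\|\nabla Q(\check y_r)\|\le c_0+C_1H^2+O(c_1)\le2C_1H^2 .
\]
Hence $\|\nabla Q(\check y_r)\|\le0.08$, and so $\|\check y_r\|\le1/8$.

Suppose $\|u_{r(j)}-c_{j,w}\|\le4$. Then $A_{r(j)}(u_{r(j)})=a_{j,w}$, so $y_{r(j)}$ is
within $1/8$ of $a_{j,w}$. Note that $1/8+2s<1/4$ and $1.2-1/8-2s>3/8$. Therefore, for
each moved family, $\Psi_{j,w,w'}$ is constant near $y_{r(j)}$. It equals $1$ if
$(w,w')=(w_j,w_{j+1})$, and $0$ otherwise. If instead $\|u_{r(j)}-c_{j,w}\|>4$, the
terms of $\phi_j,\chi_j,z_{j+1}$ indexed by $w$ vanish near $x$.

So, near $x$, the function $\bar\Phi_B$ coincides with the function $\Phi_*$ obtained
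by using in the definition of $\Phi_B$
\[
\phi_j=\psi_1(\varrho_j),\quad\chi_j=\chi(\varrho_j),\quad
z_{j+1}=\psi_3(\varrho_j)\,c_{j+1,w_{j+1}},\qquad
\varrho_j:=\|u_{r(j)}-c_{j,w_j}\| .
\]
This function does not depend on $y$. Applying the hypothesis to the $y_r$-block again
gives $\Gamma\|\nabla Q(\check y_r)\|=O(c_0+c_1)$. By \eqref{eq:blocks}, the
$u_r$-block of $\nabla\bar\Phi_A$ is then $O(c_0+c_1)$. For small $c_0,c_1$ we conclude
that every $u_r$-block of $\nabla\Phi_*(x)$ has norm less than $1/2$.

\emph{Step (ii): locating an unfinished stage.} Suppose that $\varrho_J>1$. Walk down
from the root as follows. Stop at a node $j$ if $\varrho_j\le2$, if $j$ is a leaf, or if
$\varrho_{j'},\varrho_{j''}\le1$. Otherwise go to $j'$ if $\varrho_{j'}>1$, and to $j''$
if not. Let $j$ be the final node. Then $\varrho_j>1$, and every strict ancestor $i$ of
$j$ has $\varrho_i>2$, so $\phi_i=0$. Whenever the walk went right at $i$, we have
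$\varrho_{i'}\le1$, so $\phi_{i'}=1$ and $U_{i'}=B_{i'}+\ell_{i'}\chi_{i'}$.

Now vary only $u=u_{r(j)}$. The strict ancestors of $j$, and the siblings of the nodes
on the walk, have registers other than $r(j)$. Unfolding \eqref{eq:rec} along the walk
gives
\[
U_J=U_j+\phi_jY+\text{const}.
\]
Here $Y=0$ if $j=J$. If $j$ has parent $i$, then $Y=U_{i''}+\phi_{i''}G_i$ when $j=i'$,
and $Y=G_i$ when $j=i''$. In every case $Y\ge0$, and $Y$ depends on $u$ only through
$z_{j+1}$. That vector is constant for $\varrho_j<3$, while $\phi_j=0$ for
$\varrho_j\ge2$. Hence the derivative of $\phi_jY$ is $Y$ times that of $\phi_j$.

Consider the subtree rooted at $j$. The node that precedes it in post-order, if there
is one, is the left sibling of a node on the walk. It therefore has $\varrho\le1$ and a
register other than $r(j)$. So no $z_i$ with $i$ in this subtree depends on $u$. It
follows that $V_j=gG_j+\text{const}$, where $g=\phi_{j'}\phi_{j''}$ does not depend on
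$u$ (take $g=1$ for a leaf).

\emph{Step (iii): a large derivative.} Let $\vartheta=(1-\phi_j)g\in[0,1]$ and
$v=(u-c_{j,w_j})/\varrho_j$. The inner product of $v$ with the $u_{r(j)}$-block of
$\nabla\Phi_*$ equals
\[
\big\langle v,(1-\vartheta)\nabla Q(u)+\vartheta\nabla Q(u-z_j)\big\rangle
\;+\;|\chi'(\varrho_j)|\;+\;|\psi_1'(\varrho_j)|\,\frac{B_j-V_j+Y}{\ell_j}.
\]
The last two terms are nonnegative. If $\varrho_j\le2$, the sum is at least $-1+2=1$.
If $\varrho_j>2$, the stopping rule gives $\vartheta=1$. It also gives $j=1$ or
$\varrho_{j-1}\le1$, so that $z_j=c_{j,w_j}$. The sum is then at least
$\varrho_j/\sqrt{1+\varrho_j^2}>1/2$. Both cases contradict Step (i).
\end{proof}

\section{Key bounds}\label{app:key}
We use three standard facts. Below, $X,Y$ are standard Gaussian vectors and
$f,g\ge0$.
\begin{itemize}
\item[(F1)] The logarithmic Sobolev inequality \cite{gross}: for smooth $g$,
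$\E[g(X)\log(g(X)/\E g(X))]\le\frac12\E[\|\nabla g(X)\|^2/g(X)]$.
\item[(F2)] Hypercontractivity \cite[Ch.~11]{odonnell}: if $X,Y$ are
$\rho$-correlated, $0\le\rho\le1$, and $\beta=1/(1+\rho)$, then
$\E[f(Y)^\beta g(X)^\beta]\le(\E f(Y))^\beta(\E g(X))^\beta$.
\item[(F3)] The variational formula for relative entropy, applied to an indicator:
$P(E)\log v\le\mathrm{KL}(P\|P')+\log(1+vP'(E))$ for $v\ge1$.
\end{itemize}

Write $\nu=Nm$ and fix $s,\bp\in(0,1]$. A \emph{key model} consists of a finite family
$\theta=(\theta_e)$ of independent $\mathcal N(0,\mathbf I_d/d)$ vectors, with a fixed
subfamily assigned to each agent. The subfamilies may overlap. Given $\theta$, the
records $Z=(Z_1,\dots,Z_\nu)$ are independent, and each is \emph{active} with
probability $\bp$. An active record lists $\theta_e+s\xi_e$ for every key of its agent,
with fresh independent $\xi_e\sim\mathcal N(0,\mathbf I_d/d)$. An inactive record is
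empty. A fixed rule turns each record into a loss. Throughout, $T$ is the transcript of
an $(\epsilon,\delta)$-DP protocol run on these losses, with $\epsilon\le1$.

The first lemma builds on Fisher information bounds for private transcripts
\cite{barnes,cai}.

\begin{lemma}\label{lem:fisher}
In a key model, let $\mathcal K$ be a set of keys and let $D=d|\mathcal K|$. Write
$\theta_{-e}$ for all keys other than $\theta_e$. Then
\[
\sum_{e\in\mathcal K}I(T;\theta_e\mid\theta_{-e})\le
\frac{2Nm^2}{s^2}\big(\bp^2\epsilon^2+4D\sqrt\delta\big).
\]
\end{lemma}

\begin{proof}
Multiply all keys and noises by $\sqrt d$, so that they are standard Gaussian. Apply
(F1) to $\theta_e\mapsto P(t\mid\theta)$, and integrate over $t$ and $\theta_{-e}$. This
bounds the left side by $\frac12\E\|\nabla_{\mathcal K}\log P(T\mid\theta)\|^2$.

From now on fix $\theta$. Let $\xi_{i,h}\in\R^D$ be the noise that record $(i,h)$ adds to
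the keys in $\mathcal K$, with zeros for the keys it does not list. Differentiating the
Gaussian densities of the records gives
\[
\nabla_{\mathcal K}\log P(T\mid\theta)=s^{-1}\sum_{i,h}\E[\xi_{i,h}\mid T].
\]
By \eqref{eq:rect}, the records of different agents remain independent given $T$. For
$i\ne i'$ we thus have
$\E\langle\E[\xi_{i,h}|T],\E[\xi_{i',h'}|T]\rangle=\E\langle\xi_{i,h},\xi_{i',h'}\rangle=0$.
Consequently,
\begin{equation}\label{eq:score}
\E\|\nabla_{\mathcal K}\log P(T\mid\theta)\|^2\le
Nm^2s^{-2}\max_{i,h}\E\big\|\E[\xi_{i,h}\mid T]\big\|^2 .
\end{equation}

Fix one record, with noise $\xi$. Put $v(T)=\E[\xi\mid T]$ and $V^2=\E\|v(T)\|^2$. Let
$T'$ be a transcript obtained after replacing this record by an independent copy. Then
$T'$ has the law of $T$ and is independent of $\xi$. The laws of $(\xi,T)$ and $(\xi,T')$
are $(\epsilon,\delta)$-close.

Let $X=\langle v(T),\xi\rangle$ and $X'=\langle v(T'),\xi\rangle$. Then $\E X=V^2$ and
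$\E X'_+=\E X'_-\le\bp V/2$. By the Cauchy--Schwarz and Jensen inequalities, both
variables have second moment at most $\E\|\xi\|^4\le3D^2$. Integrate their tail
probabilities, using closeness up to the level $D/\sqrt\delta$ and the second moment
beyond it. This gives
\[
\E X_+\le e^\epsilon\E X'_++4D\sqrt\delta,\qquad
\E X'_-\le e^\epsilon\E X_-+4D\sqrt\delta .
\]
Hence
$V^2\le(e^\epsilon-e^{-\epsilon})\bp V/2+8D\sqrt\delta\le2\epsilon\bp V+8D\sqrt\delta$.
It follows that $V^2\le4\bp^2\epsilon^2+16D\sqrt\delta$. Substituting in \eqref{eq:score}
finishes the proof.
\end{proof}

There will be exponentially many $B$-keys, so we also need a bound that does not involve
$D$. Its first step is a crude form of the max-information bound of \cite{rogers}.

\begin{lemma}\label{lem:small}
In a key model, let $R>0$, and let $E_t$ be sets with $\Pr[\theta\in E_t]\le e^{-2R}$ for
each fixed $t$. Then
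\[
\Pr[\theta\in E_T]\le2\nu\delta+\exp\Big(\nu-\frac{s^2R}{8\nu}\Big)+e^{-R}.
\]
\end{lemma}

\begin{proof}
Put $f_t(Z)=P(t\mid Z)/P(t)$ and $g_t(\theta)=P(t\mid\theta)/P(t)$. For fixed $t$, both
have mean $1$.

Let $P^{(k)}$ be the law of $T$ given $\theta,Z_1,\dots,Z_k$. The records are independent
given $\theta$, so $P^{(k)}$ and $P^{(k-1)}$ are $(\epsilon,\delta)$-close. The set $E$ on
which their density ratio exceeds $2e^\epsilon$ satisfies
$P^{(k)}(E)\le P^{(k)}(E)/2+\delta$, that is, $P^{(k)}(E)\le2\delta$. Multiplying the $\nu$
ratios shows that $f_T\le e^{2\nu}g_T$, except with probability $2\nu\delta$.

The records can be generated by discarding parts of $\nu$ independent noisy copies of
$\theta$. The mean of these copies is sufficient for $\theta$, and its correlation with
$\theta$ is $\rho=(1+s^2/\nu)^{-1/2}$. By Jensen's inequality and (F2),
$\E[f_t(Z)^\beta g_t(\theta)^\beta]\le1$ for fixed $t$, where $\beta=1/(1+\rho)$. Also
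$2\beta-1\ge(1-\rho^2)/4\ge s^2/(8\nu)$. On the event $\{f_t\le e^{2\nu}g_t,\ g_t>e^R\}$,
\[
f_t\le f_t^\beta(e^{2\nu}g_t)^{1-\beta}\le f_t^\beta g_t^\beta\,e^{\nu-(2\beta-1)R}.
\]
The probability of this event is $\int P(t)\,\E[f_t\mathbf 1_{\rm event}]\,dt$, which is
therefore at most $e^{\nu-s^2R/(8\nu)}$. Finally,
$\Pr[\theta\in E_T,\ g_T\le e^R]\le e^Re^{-2R}$.
\end{proof}

We now randomize the construction of Appendix~\ref{app:con}. Assign the $A$-keys to
$\lfloor N/2\rfloor$ agents and the $B$-keys to the others. Draw
$\omega=(w_2,\dots,w_{J+1},l_1,\dots,l_J)$ uniformly. For $\mathcal J\subseteq[J]$,
\emph{experiment $\mathcal J$} draws all keys independently from
$\mathcal N(0,\mathbf I_d/d)$, except that link \eqref{eq:link} is imposed for each
$j\in\mathcal J$. Given $\omega$, this is a key model in which each linked pair counts as
one key. Define
\[
I_j(\mathcal J)=I\big(T;a_{j,w_j}\mid\omega,\text{ all other keys of this model}\big).
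\]
The next lemma says that a link goes unnoticed unless much is revealed about its key.

\begin{lemma}\label{lem:link}
Let $j\notin\mathcal J_0$ and $\mathcal J_1=\mathcal J_0\cup\{j\}$. The total variation
distance between the laws of $(w_1,\dots,w_{J+1},T)$ in experiments $\mathcal J_0$ and
$\mathcal J_1$ is at most
\[
\frac{8\min\{I_j(\mathcal J_0),I_j(\mathcal J_1)\}}{\log M}+\eta,\qquad
\eta=2\nu\delta+\exp\Big(\nu-\frac{s^2M^{1/4}}{64\nu}\Big)+O(M^{-1/8}).
\]
\end{lemma}

\begin{proof}
\emph{Step (i): factorization.} Write $a=a_{j,w_j}$ and $\mathbf b=(b_1,\dots,b_M)$, where
$b_l=b_{j,w_j,w_{j+1},l}$. Let $\Xi$ consist of all labels and all remaining keys. Its law
is the same in both experiments. Given $\Xi$, the entries of $\mathbf b$ are independent
$\mathcal N(0,\mathbf I_d/d)$ vectors in both. In $\mathcal J_0$, the key $a$ is a further
independent such vector. In $\mathcal J_1$, it is a uniformly chosen entry of $\mathbf b$.

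Fix $\Xi$. By \eqref{eq:rect}, the density of $T$ given $(a,\mathbf b)$ is a function of
$(t,a)$ times a function of $(t,\mathbf b)$. Normalizing the factors, we write it as
\[
P_0(t)\,f_t(a)\,g_t(\mathbf b),\qquad\E f_t(a)=\E g_t(\mathbf b)=1,
\]
where $P_0$ is the density of $T$ in $\mathcal J_0$. Transcripts with $P_0(t)=0$ are null in
both experiments, since $a$ and $\mathbf b$ have the same marginal laws in both. For them
set $f_t=g_t=1$.

\emph{Step (ii): comparison after truncation.} Let $R=M^{1/4}/8$, and define
\[
\tilde f_t=f_t\mathbf 1\{f_t\le M^{1/4}\},\qquad
\tilde g_t=g_t\mathbf 1\{g_t\le e^{2R}\},\qquad
\mathcal A=\{f_T(a)\le M^{1/4},\ g_T(\mathbf b)\le e^{2R}\}.
\]
Restricted to $\mathcal A$, the density of $T$ is
$P_0(t)\,\E\tilde f_t\,\E\tilde g_t$ in $\mathcal J_0$. In $\mathcal J_1$ it is
$P_0(t)\,\E[\tilde g_t(\mathbf b)\frac1M\sum_l\tilde f_t(b_l)]$. The difference is
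\[
P_0(t)\,\E[\tilde g_t(\mathbf b)\Sigma_t],\qquad
\Sigma_t=\frac1M\sum_l\tilde f_t(b_l)-\E\tilde f_t .
\]
We have $|\Sigma_t|\le M^{1/4}$, and Hoeffding's inequality gives
$\Pr[|\Sigma_t|>M^{-1/8}]\le2e^{-2M^{1/4}}$. Therefore
\[
|\E[\tilde g_t\Sigma_t]|\le M^{-1/8}+2M^{1/4}e^{2R-2M^{1/4}}=O(M^{-1/8}).
\]
Averaging over $\Xi$, the two restricted laws of $(\Xi,T)$ differ by $O(M^{-1/8})$ in
$L^1$. Their common mass is thus at least $\Pr[\mathcal A]-O(M^{-1/8})$, where the
probability may be taken in \emph{either} experiment. So the total variation distance is at
most $\Pr[\mathcal A^c]+O(M^{-1/8})$, again in either experiment.

\emph{Step (iii): the truncated mass.} Work in $\mathcal J_k$, for $k=0$ or $1$. For fixed
$\omega$ and $t$, Markov's inequality gives $\Pr[g_t(\mathbf b)>e^{2R}]\le e^{-2R}$.
Lemma~\ref{lem:small}, applied given $\omega$, yields
\[
\Pr[g_T(\mathbf b)>e^{2R}]\le2\nu\delta+e^{\nu-s^2R/(8\nu)}+e^{-R}.
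\]
If $a$ were independent of $(\Xi,T)$, the event $f_T(a)>M^{1/4}$ would have probability at
most $M^{-1/4}$. By (F3) with $v=M^{1/8}$,
\[
\Pr[f_T(a)>M^{1/4}]\le\frac{8\big(I(a;\Xi,T)+M^{-1/8}\big)}{\log M}.
\]
Finally, $\Xi$ is a function of $\omega$ and the other keys, which are jointly independent
of $a$. Hence $I(a;\Xi,T)\le I_j(\mathcal J_k)$, and the lemma follows.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Call a quantity \emph{negligible} if it tends to zero as $C\to\infty$, uniformly over the
parameters allowed in the theorem. Set $\bp=\min\{1,\max\{\pi,10^6/\nu\}\}$. Then
$\bp\ge\pi$, and \eqref{eq:nec} gives
\begin{equation}\label{eq:budget}
Nm^2\bp^2\epsilon^2\le\frac{n(1+\kappa)}{C\Lambda^5}+10^{12}.
\end{equation}
For any fixed set of records, the number of active ones divided by $\nu\bp$ has variance
at most $(1-\bp)/(\nu\bp)\le10^{-6}$.

In each of two cases we define random datasets and a \emph{good event} of probability at
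least $0.9$, on which Assumptions~\ref{as:smooth} and~\ref{as:moment} hold. We then show
that
\begin{equation}\label{eq:goal}
\Pr\big[\text{good, and }\|\nabla F(\hat x)\|<\alpha/(C\Lambda^3)\big]\le1/4 .
\end{equation}
By averaging, some good realization of the datasets then has the required property.

\subsection*{Case 1: $\kappa\ge2$}
\emph{Step (i): the instance.} Take
\[
H=\lfloor\log_2\min\{\kappa,\nu^3\}\rfloor,\qquad s=c_1/H^2,\qquad M=\lceil e^{c_2d}\rceil,
\]
where $c_2>0$ is a small absolute constant. Then $1\le H\le5\Lambda$, $3\le J\le2\nu^3$ and
$d\ge n/(12H)\ge C\Lambda/60$. In particular, $JW\le2^d$ for large $C$.

Run experiment $[J]$. An active record with admissible noisy keys has the loss
\[
f(x)=\frac{\alpha^2}{4P_H\bp L_*}\,\Phi\Big(\frac{L_*x}\alpha\Big),
\]
where $\Phi$ is the function $\Phi_A$ or $\Phi_B$ built from those keys. Every other record
has loss zero. By Lemma~\ref{lem:bounds}, every loss has gradient norm at most
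$\alpha/(4\bp)$ and smoothness constant at most $L_*/(4\bp)\le\bar L$.

Let $\lambda_A,\lambda_B$ be the numbers of active records in the two groups, divided by
$\nu\bp$. The good event is that the keys are regular, all noise vectors $\xi_e$ have norm at
most $2$, and $\lambda_A,\lambda_B\in[1/4,1]$. There are at most $2J^5M$ keys. By Gaussian
concentration, each norm or distance condition fails with probability at most $e^{-cd}$ for
an absolute $c>0$. With $c_2=c/4$, the union bound $O(\nu J^{10}M^2e^{-cd})$ is negligible.
The means of $\lambda_A,\lambda_B$ lie in $[1/3,2/3]$. Chebyshev's inequality now shows that
the good event has probability at least $0.9$.

On the good event,
\[
F(x)=\frac{\alpha^2}{4P_HL_*}\,(\lambda_A\bar\Phi_A+\lambda_B\bar\Phi_B)\Big(\frac{L_*x}\alpha\Big).
\]
This function is $L_*/2$-smooth, and its initial gap is at most
$\alpha^22^H/(2L_*)\le\Delta$. At most a fraction $2\bp$ of the records is active. So the
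left side in Assumption~\ref{as:moment} is at most
\[
2(2\bp)^{1/p}\frac\alpha{4\bp}\le\alpha\bp^{-1/q}\le\sigma .
\]
Both assumptions therefore hold.

Let $\mathcal S$ be the event that the point $L_*\hat x/\alpha$ satisfies
$\|u_{r(J)}-c_{J,w_J}\|\le1$. For large $C$ we have
$\alpha/(C\Lambda^3)\le c_0\alpha/(4P_H)$. By Lemma~\ref{lem:stat}, the event in
\eqref{eq:goal} is contained in $\mathcal S$.

\emph{Step (ii): removing links.} Apply Lemma~\ref{lem:fisher}, given $\omega$, to the set of
all $A$-keys. In every experiment, their conditional informations sum to at most
\[
I_0=2Nm^2s^{-2}\big(\bp^2\epsilon^2+4J^3d\sqrt\delta\big).
\]
In particular, some $j_0\le J-1$ has $I_{j_0}([J])\le I_0/(J-1)$. Remove link $j_0$, using
this bound in Lemma~\ref{lem:link}.

Next remove the links $j=j_0+1,\dots,J$ in this order. Let $\mathcal J$ be the experiment
just after link $j$ has been removed. It contains neither link $j-1$ nor link $j$. Hence the
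law of the keys and of $T$, given $\omega$, does not depend on $w_j$. Averaging over the
uniform label $w_j$ gives $I_j(\mathcal J)\le I_0/W$, which we use in Lemma~\ref{lem:link}.

In the last experiment, $w_J$ is independent of $T$. A given output is within distance $1$ of
at most one point $c_{J,w}$, so $\mathcal S$ has probability at most $1/W\le1/9$ there. Adding
the total variation distances, in experiment $[J]$ we obtain
\begin{equation}\label{eq:succ}
\Pr[\mathcal S]\le\frac19+\frac{8I_0}{\log M}\Big(\frac1{J-1}+\frac JW\Big)+J\eta
\le\frac19+\frac{20I_0}{c_2Jd}+J\eta .
\end{equation}

\emph{Step (iii): the error terms.} We have $J\le2\nu^3$, $\delta\le\nu^{-C}$,
$s^{-1}=O(\Lambda^2)$ and $M\ge\nu^{c_2C/60}$. So $J\eta$ is negligible. Moreover,
\[
\frac{I_0}{Jd}=O\Big(\frac{H^5Nm^2\bp^2\epsilon^2}{Jn}\Big)+O\big(H^4\nu^8\sqrt\delta\big),
\]
and the second term is negligible. If $\kappa\le\nu^3$, then $1+\kappa\le2J$. By
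\eqref{eq:budget} and $H^5=O(J)$, the first term is then $O(1/C+1/n)$. If $\kappa>\nu^3$, then
$J\ge\nu^3/2$ and $Nm^2\bp^2\epsilon^2\le\nu^2$, so the first term is
$O(H^5/(\nu n))=O(1/n)$. Since $n\ge C\log^22$, it is negligible in both cases. Thus
\eqref{eq:succ} gives $\Pr[\mathcal S]\le1/4$ for large $C$, which proves \eqref{eq:goal}.

\subsection*{Case 2: $\kappa<2$}
Here mean estimation suffices. Use a key model with one key $a\in\R^n$, assigned to all agents,
and $s=1/100$. Let $z=a+s\xi$ for an active record and $z=0$ otherwise. The loss is
\[
f(x)=\frac\alpha{20}\Big(\frac{5\alpha}L\,Q\Big(\frac{Lx}\alpha\Big)-\frac{\langle z,x\rangle}\bp\Big),
\]
which is $L/4$-smooth. The good event is that $\|a\|\le3/2$, all $\|\xi\|\le2$, and the number
of active records is within $1\%$ of $\nu\bp$. It has probability at least $0.9$.

On this event, the sum $\bar z$ of all vectors $z/(\nu\bp)$ satisfies $\|\bar z-a\|\le0.04$.
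Hence $F\ge0$ and $F(0)=\alpha^2/(4L)\le\Delta$. The left side in Assumption~\ref{as:moment} is
at most $2(2\bp)^{1/p}\alpha/(10\bp)\le\sigma$.

Since $\nabla F(x)=\frac\alpha{20}(5\nabla Q(Lx/\alpha)-\bar z)$, the inequality
$\|\nabla F(\hat x)\|\le\alpha/200$ places $a$ in a ball of radius $1/4$ determined by $T$. Any
fixed such ball has $\mathcal N(0,\mathbf I_n/n)$-measure at most $(\sqrt e/4)^n\le2^{-n}$. By
(F3) with $v=2^n$ and Lemma~\ref{lem:fisher}, the probability in \eqref{eq:goal} is at most
\[
\frac{I(T;a)+\log2}{n\log2}
=O\Big(\frac{Nm^2\bp^2\epsilon^2+1}n+\nu^2\sqrt\delta\Big).
\]
This is negligible by \eqref{eq:budget}.

\subsection*{The additional claims}
If $p=\infty$, then $\alpha/\bp\le\sigma$, so the losses in both cases are $\sigma$-Lipschitz on
the good event. If $m\pi\ge C\log N$, add to the good event that each agent has at most $2m\bp$
active records. By the Chernoff bound, this fails with probability at most $Ne^{-m\bp/3}$, which
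is negligible. The bounds on the individual losses then show that every $f_i$ is $L$-smooth and
that $\|\nabla f_i-\nabla F\|\le\alpha$. \qed

\begin{thebibliography}{99}
\bibitem{zhu} L.~Zhu, Z.~Liu, and S.~Han, ``Deep leakage from gradients,'' in \emph{NeurIPS}, 2019.
\bibitem{ren} X.~Ren, Y.~Ma, N.~Bastianello, K.~H. Johansson, T.~Parisini, and A.~A. Malikopoulos, ``Communication-efficient distributed learning with differential privacy,'' arXiv:2604.02558, 2026.
\bibitem{porter} B.~Li and Y.~Chi, ``Convergence and privacy of decentralized nonconvex optimization with gradient clipping and communication compression,'' arXiv:2305.09896, 2023.
\bibitem{prdo} Y.~Fan, W.~Luo, and J.~Zhang, ``Private decentralized optimization with noise reduction and bias correction,'' arXiv:2609.27658, 2026.
\bibitem{prisma} Y.~Huang, J.~Zhang, and Q.~Ling, ``Differential privacy in distributed learning: Beyond uniformly bounded stochastic gradients,'' in \emph{AISTATS}, 2025.
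\bibitem{arora} R.~Arora, R.~Bassily, T.~Gonz\'alez, C.~Guzm\'an, M.~Menart, and E.~Ullah, ``Faster rates of convergence to stationary points in differentially private optimization,'' in \emph{ICML}, 2023.
\bibitem{tran} H.~Tran and A.~Cutkosky, ``Momentum aggregation for private non-convex ERM,'' in \emph{NeurIPS}, 2022.
\bibitem{diff2} T.~Murata and T.~Suzuki, ``DIFF2: Differential private optimization via gradient differences for nonconvex distributed learning,'' in \emph{ICML}, 2023.
\bibitem{lgr} A.~Lowy, A.~Ghafelebashi, and M.~Razaviyayn, ``Private non-convex federated learning without a trusted server,'' in \emph{AISTATS}, 2023.
\bibitem{luw} A.~Lowy, J.~Ullman, and S.~J. Wright, ``How to make the gradients small privately: Improved rates for differentially private non-convex optimization,'' in \emph{ICML}, 2024.
\bibitem{mironov} I.~Mironov, ``R\'enyi differential privacy,'' in \emph{IEEE CSF}, 2017.
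\bibitem{karimireddy} S.~P. Karimireddy, L.~He, and M.~Jaggi, ``Learning from history for Byzantine robust optimization,'' in \emph{ICML}, 2021.
\bibitem{islamov} R.~Islamov, S.~Horv\'ath, A.~Lucchi, P.~Richt\'arik, and E.~Gorbunov, ``Double momentum and error feedback for clipping with fast rates and differential privacy,'' arXiv:2502.11682, 2025.
\bibitem{spider} C.~Fang, C.~J. Li, Z.~Lin, and T.~Zhang, ``SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator,'' in \emph{NeurIPS}, 2018.
\bibitem{barber} R.~F. Barber and J.~C. Duchi, ``Privacy and statistical risk: Formalisms and minimax bounds,'' arXiv:1412.4451, 2014.
\bibitem{carmon} Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford, ``Lower bounds for finding stationary points I,'' \emph{Mathematical Programming}, vol.~184, 2020.
\bibitem{bennett} C.~H. Bennett, ``Time/space trade-offs for reversible computation,'' \emph{SIAM Journal on Computing}, vol.~18, 1989.
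\bibitem{bdn} Y.~Babichenko, S.~Dobzinski, and N.~Nisan, ``The communication complexity of local search,'' in \emph{STOC}, 2019.
\bibitem{gross} L.~Gross, ``Logarithmic Sobolev inequalities,'' \emph{American Journal of Mathematics}, vol.~97, 1975.
\bibitem{odonnell} R.~O'Donnell, \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem{barnes} L.~P. Barnes, W.-N. Chen, and A.~\"Ozg\"ur, ``Fisher information under local differential privacy,'' arXiv:2005.10783, 2020.
\bibitem{cai} T.~T. Cai, A.~Chakraborty, and L.~Vuursteen, ``Optimal federated learning for nonparametric regression with heterogeneous distributed differential privacy constraints,'' arXiv:2406.06755, 2024.
\bibitem{rogers} R.~Rogers, A.~Roth, A.~Smith, and O.~Thakkar, ``Max-information, differential privacy, and post-selection hypothesis testing,'' in \emph{FOCS}, 2016.
\end{thebibliography}
\end{document}
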